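# Almost-Linear Time Solution of Network Linear Complementarity Problems with Asymmetric Diagonally Dominant Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear complementarity problems in which nonnegative flows, with separable nondecreasing affine costs, are tied by a network matrix to prices that are free in sign. The prices interact through a matrix that is weakly diagonally dominant by rows and by columns and may be arbitrarily far from symmetric. Let $N$ be the size of the sparse data, and let $K$ be a known bound on the data and on some solution. For every fixed $\alpha>0$, we give a randomized algorithm that reaches residual $\varepsilon$ in $N^{1+\alpha}\log^{O(1)}(NK/\varepsilon)$ arithmetic operations. Path following gives the exponent $3/2$. The problem contains both minimum cost flow and Eulerian Laplacian systems. The algorithm is recursive, and its analysis rests on one Lyapunov inequality that controls the skew part of the operator together with the number of constraints that must be examined.

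**Key Words:** linear complementarity, spatial price equilibrium, Lyapunov function, directed Laplacian, network flow.

## 1. Introduction

The data of our problem are matrices $Q\in\Re^{m\times m}$, $A\in\Re^{n\times m}$, $M\in\Re^{n\times n}$ and vectors $c\in\Re^m$, $b\in\Re^n$. We seek $(x,u)\in\Re^m\times\Re^n$ with

$$x\ge0,\qquad Qx+c-A^Tu\ge0,\qquad \langle x,Qx+c-A^Tu\rangle=0,\tag{1.1a}$$

$$Ax+Mu=b.\tag{1.1b}$$

Let $N$ be $m+n$ plus the number of nonzeros of $M$. We write $\|\cdot\|$ for the Euclidean norm and $t_+$ for $\max\{t,0\}$. For $\varepsilon\in(0,1)$, an *$\varepsilon$-solution* is a pair $(x,u)$ with

$$x\ge0,\qquad \|\min\{x,\,Qx+c-A^Tu\}\|\le\varepsilon,\qquad \|Ax+Mu-b\|\le\varepsilon .$$

The following hypotheses are in force throughout.

**Assumption A:**

(a) $Q$ is diagonal and nonnegative.

(b) Each column of $A$ has at most two nonzeros, each equal to $\pm1$.

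(c) $M_{ii}\ge\max\{\sum_{j\ne i}|M_{ij}|,\ \sum_{j\ne i}|M_{ji}|\}$ for every $i$.

(d) A known $K\ge2$ bounds the magnitude of every entry of the data and the norm of some solution.

Problem (1.1) is the affine spatial price equilibrium model [1], [15], [20]. There $x$ holds shipments, $u$ holds prices, and $M$ describes how excess supply in one market responds to prices in others. If $M$ is symmetric, (1.1) is the optimality system of a convex flow problem. Asymmetric cross effects destroy this interpretation.

Monotone complementarity problems were first solved in polynomial time by path following in [10]. Tseng [21] analyzed such a method with a Lyapunov function that measures the error through the symmetric part of the matrix. He also showed that free variables with a positive definite, possibly asymmetric, matrix do not affect the rate of convergence. Eliminating those variables from [21, Eq. (6.4)] gives a system of the form (1.1). In his method, then, asymmetry among the free variables costs no extra iterations. We ask whether the cost of this asymmetry remains negligible when the benchmark is the time needed to read the data.

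Under Assumption A, each Newton system reduces to a row and column diagonally dominant system, which can be solved in nearly linear time [7], [8]. Path following therefore takes about $\sqrt m\,N$ operations, and we know of no better bound for (1.1) with sparse data. Faster methods are known at the two extremes:

- For $A=0$ there are the directed Laplacian solvers [7], [8], which use linearity.
- For symmetric problems there are the almost-linear time flow algorithms [2], [4], the recent nearly linear time minimum cost flow algorithm [14], and the obstacle problem algorithms [5], [22]. These minimize an objective function.

The usual splitting methods do not join these two cases efficiently. Their bounds grow with the size of the skew part of $M$ relative to its symmetric part, and this ratio is of order $n$ already for the Laplacian of a directed cycle.

We show that, under Assumption A and for every fixed $\alpha>0$, a randomized algorithm finds an $\varepsilon$-solution in $N^{1+\alpha}\log^{O(1)}(NK/\varepsilon)$ operations. No strict dominance and no bound on the asymmetry is needed. The algorithm replaces a problem by about $k$ subproblems that are, on average, $k$ times smaller. The skew part is made smaller by shortcutting the circulation that defines it. The constraints cannot be discarded in this way, so each subproblem inherits them implicitly. An $L_1$ friction term ensures that only a few of them are relevant at any one point. The Lyapunov function contains a term, earned in each step, that pays for the friction in the next.

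Several ingredients come from earlier work.

- The use of the cuts of a tree as coordinates for prices is from [2] and, for a static tree, [14]. Restricting a shallow tree to a few terminals is as in [3].
- Our partition of a low-stretch tree follows [19], and recursion on a nonlinear problem follows [5].
- Adding a multiple of the symmetric part is related to the partial symmetrization of [11].
- The extrapolation of the skew force is that of [13], [17]. Its combination with an averaged iterate is in the spirit of [6].

In §2 we coarsen the skew part and set up the class of problems on which we recurse. The algorithm is given in §3 and analyzed in §4. In §5 we bring (1.1) into the required form and state the main theorem. In §6 we discuss its scope.

## 2. Technical Preliminaries

Fix $\alpha>0$, and put

$$\Lambda=\log(8NK/\varepsilon),\qquad k=\lceil\max\{N^{\alpha/3},\Lambda\}\rceil .$$

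We write $\tilde O(f)$ for $O(f\Lambda^{O(1)})$. A number is *moderate* if its magnitude is at most $e^{O(\Lambda)}$. A vector is *accurate* if its error is below a prescribed tolerance whose reciprocal is moderate. Our recursion has depth bounded in terms of $\alpha$, so the implied constants may grow from level to level and still depend only on $\alpha$. An operation is an arithmetic operation, a comparison, a square root, or the drawing of a random number.

A *circulation* is a list of arcs $(i,j)$ with weights $w_{ij}>0$ such that inflow equals outflow at each node. Its *Eulerian Laplacian* is given by $(Ly)_i=\sum_jw_{ij}(y_i-y_j)$. We have $L=U+S$, with $U$ symmetric and $S$ skew, where

$$\|y\|_U^2=\langle y,Uy\rangle=\tfrac12\sum w_{ij}(y_i-y_j)^2,\qquad \langle z,Sy\rangle=\tfrac12\sum w_{ij}(y_iz_j-y_jz_i).\tag{2.1}$$

We use three published results. Each concerns a connected multigraph with $\nu$ edges whose weights and their reciprocals are moderate, and each takes $\tilde O(\nu)$ operations.

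**(F1)** [9] One can find a spanning tree with $\sum_e\mathrm{st}(e)=\tilde O(\nu)$. The sum is over non-tree edges, and $\mathrm{st}(e)=w_e\sum_a1/w_a$, where $a$ runs over the fundamental cycle of $e$.

**(F2)** [8, §3] Given an Eulerian Laplacian $L$ on $n'$ nodes, one can find another, $L'$, with $\tilde O(n')$ arcs and $|\langle z,(L-L')y\rangle|\le\frac12\|z\|_U\|y\|_U$ for all $y,z$.

**(F3)** [12], [16], [18] Regard the weights as undirected capacities. One can find a laminar family of node sets, of depth $\tilde O(1)$, with the following property. If a demand vector sums to zero, and its sum over each set of the family is at most, in magnitude, the capacity of the cut of that set, then it can be routed with congestion $\kappa=\tilde O(1)$.

We use (F3) in dual form. Add the singletons and the full set to the family, and view it as a tree whose leaves are the nodes of the graph. Give each tree edge $a$ the capacity $\chi_a$ of the cut it defines. By linear programming duality, every vector $z$ on the leaves extends to the inner nodes so that

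$$\sum_a\chi_a|z_a|\le\kappa\sum_ew_e|z_e|.\tag{2.2}$$

Here and below, a vector subscripted by an edge denotes the difference of its values at the two ends.

[The algorithms in (F2) and (F3) are randomized. We pad graphs in (F3) with pendant nodes until they have at least $k$ nodes. At an extra cost of $\tilde O(k)$ per call, the failure probability of each call is then at most any prescribed inverse power of $k$. Until §5 we assume that no call fails.]

**Coarsening the skew part.** Let $L$ have $\nu\ge1$ arcs, and treat each connected component separately. Take the tree of (F1) and root it. Give each node the weight $1+\sum\mathrm{st}(e)$, summed over the non-tree arcs at that node.

Fix $k_1\ge1$. Proceeding upward from the leaves, mark a node and remove its remaining subtree whenever that subtree weighs more than $k_1$. Then mark all lowest common ancestors of marked nodes. This marks $\tilde O(\nu/k_1)$ nodes. Each *piece*, that is, each component of the tree after the marked nodes are deleted, weighs at most $k_1$ and is adjacent to at most two marked nodes.

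We decompose the circulation into flows $\phi_\pi$ along paths $\pi$. Let $\mathrm{var}_\pi(y)=\sum_{a\in\pi}|y_a|$. By the Cauchy–Schwarz inequality,

$$\phi_\pi\mathrm{var}_\pi(y)^2\le\Big(\phi_\pi\sum_{a\in\pi}1/w_a\Big)\sum_{a\in\pi}w_ay_a^2.\tag{2.3}$$

For each non-tree arc $e$, follow its fundamental cycle in both directions from $e$ up to the first marked nodes, and send $w_e$ units along the resulting path. If the cycle has no marked node, use the whole cycle. If both ends of $e$ are marked, the path is $e$ itself and the factor in parentheses in (2.3) is $1$. Otherwise the factor is at most $\mathrm{st}(e)$, and every tree edge of the path meets a piece containing an end of $e$. Hence, summed over these paths, each $w_ay_a^2$ receives a coefficient of at most $k_1$.

What remains of the circulation is a signed flow on the tree that is conserved at unmarked nodes. It therefore consists of constant flows along edge-disjoint paths, each joining two marked nodes through at most one piece. We orient each path along its flow. On every edge $a$ of such a path, $\phi_\pi\le w_a+\sum w_e$, where the sum is over the arcs $e$ whose paths use $a$. Dividing by $w_a$ and summing shows that the factor in (2.3) is at most $k_1+1$. Altogether,

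$$\sum_\pi\phi_\pi\mathrm{var}_\pi(y)^2=O(k_1)\|y\|_U^2 .$$

Replace each path by one arc of weight $\phi_\pi$ from its start to its end, discarding loops. This gives a circulation on the marked nodes, with Laplacian $U_1+S_1$. It can be computed by ancestor queries and subtree sums. Clearly $U_1\preceq O(k_1)U$. Along a path $0,1,\dots,l$, with increments $y'_i=y_i-y_{i-1}$ and $z'_i=z_i-z_{i-1}$, we have

$$\sum_{i=1}^l(y_{i-1}z_i-y_iz_{i-1})-(y_0z_l-y_lz_0)=\sum_{i<j}(y'_iz'_j-y'_jz'_i).$$

The right side is at most $\mathrm{var}_\pi(y)\,\mathrm{var}_\pi(z)$ in magnitude. By (2.1) and Cauchy–Schwarz,

$$|\langle z,(S-S_1)y\rangle|=O(k_1)\|z\|_U\|y\|_U .$$

Finally apply (F2), with $k_1=\tilde O(k)$ chosen large enough. [Before and after doing so, add the weight $(\min w)/\nu^2$ in both directions of each arc. This leaves the skew part unchanged, adds $O(1)U$ to the symmetric part, and keeps reciprocal weights moderate.] This establishes:

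**Lemma 1** Let $L=U+S$ be an Eulerian Laplacian with $\nu\ge1$ arcs, whose weights and their reciprocals are moderate. In $\tilde O(\nu)$ operations one can find a Laplacian $L'=U'+S'$ of the same kind, with at most $\nu/k$ arcs joining ends of arcs of $L$, and an integer $\omega$ with $3\le\omega=\tilde O(k)$, such that

$$U'\preceq\omega U,\qquad |\langle z,(S-S')y\rangle|\le\tfrac\omega2\|z\|_U\|y\|_U\quad\text{for all }y,z.\tag{2.4}$$

**Tree problems.** Let $T$ be a rooted tree with edge weights $\gamma_a>0$, in which every path has at most $h=\tilde O(1)$ edges. The unknown $y$ assigns a value to each node and is zero at the root. We store it as a sparse vector of edge differences $y_a$, and put

$$\|y\|_T=\sum_a\gamma_a|y_a| .$$

A *term* $e$ is a function $g_e(y_e)$ of the difference $y_e$ between the values at two nodes. The function $g_e(t)$ is linear, a quadratic $\beta t^2/2$, or a hinge $\beta(t-s)_+$, with $\beta>0$. The *path* of $e$ is the tree path between its two nodes. A *tree problem* asks for $y$ with

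$$0\in\partial F(y)+Sy,\tag{P}$$

where the inclusion is imposed at the non-root nodes. Here $L=U+S$ is an Eulerian Laplacian given by its arcs, and $F-\frac12\|\cdot\|_U^2$ is convex. The function $F$ is a constant plus a sum of terms of three classes.

1. *Listed terms* are given explicitly.
2. *Edge terms.* Each tree edge $a$ carries $\tilde O(1)$ quadratics in $y_a$ and mirror pairs of hinges $\beta(y_a-s)_++\beta(-y_a-s)_+$. At least one of its quadratics has $\beta\ge\sigma$, for a common $\sigma>0$.
3. *Hidden terms* are hinges. Each has a *reach* $r_e\in(0,s_e]$, and for every tree edge $a$,
$$\sum\{1/r_e:\ e\text{ hidden},\ a\text{ on the path of }e\}\le\gamma_a.\tag{2.5}$$

The tree and the last two classes are accessed by queries. The parent of a node, with the weight and terms of the edge leading to it, is returned in $\tilde O(1)$ operations. The query $\mathrm{List}(a,r)$ returns, in $\tilde O(1+\gamma_ar)$ operations, the hidden terms of reach at most $r$ whose paths contain $a$.

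The numbers of nodes and terms, the coefficients and the reaches are moderate, with known bounds. So are $1/\sigma$, the tree and arc weights, and the reciprocals of these weights. Thus (P) has a unique solution $y^*$, and $y^*$ is moderate.

We say that the problem has *size* $\ell>0$ if it has $\tilde O(\ell+1)$ listed terms and arcs. Except in the base case of the recursion, $\ell\ge1/100$. Put

$$\rho(y)=\ell+\|y\|_T .$$

A hidden term is *exposed* at $y$ if $r_e\le4h|y_a|$ for some edge $a$ on its path. By (2.5), at most $4h\|y\|_T$ terms are exposed. Every other hidden term has $|y_e|<r_e/4$.

Let $W(y)$ be the smallest subtree containing the root and the ends of all arcs, listed terms and exposed terms. The *visible* terms $\mathcal V(y)$ are the listed terms, the exposed terms, and the edge terms of $W(y)$. There are $\tilde O(\rho(y))$ of them, and they are found by calling List on the support of $y$.

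To *prune* $y$ is to set $y_a=0$ on all edges outside $W(y)$. This changes neither $W(y)$ nor the values on it. It does not increase $\|y\|_T$ or $F(y)$, because the terms of each edge add up to an even convex function and unexposed terms remain zero. Since $y^*$ is the unique minimizer of $F+\langle Sy^*,\cdot\rangle$, it is already pruned.

**Smoothing.** Let $\mu>0$, with $\mu$ and $1/\mu$ moderate. Put $\delta=1/(216\kappa)$, where we take $\kappa\ge1$. Put $\theta=P\mu$, where $P=\tilde O(1)$ is large and independent of $\mu$. [The quantities that $P$ must exceed depend on $P$ only through $\log P$, so this choice is not circular. The same holds for $\kappa$ and $\delta$.]

Add the mirror pair $\theta\gamma_a|y_a|$ to each tree edge. Let $R$ be a moderate upper bound on the number of terms divided by $\min_a\gamma_a$. Give each hinge that is not hidden the reach $r_e=|s_e|+R$, and put $1/r_e=0$ for linear and quadratic terms. By (2.5),

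$$\sum_e|y_e|/r_e\le2\|y\|_T.\tag{2.6}$$

For a hinge $g(t)=\beta(t-s)_+$ of reach $r$, let $\beta_i=\frac12\beta\delta(1-\delta)^i$ and $t_i=\mu/\beta_i$ for $i\ge0$. Define

$$\bar g(t)=\sum_{i:\ t_i\le r/2}\beta_i\big[(t-s-t_i)_++(t-s+t_i)_+\big].$$

For other terms let $\bar g=g$. Let $I=\tilde O(1)$, $I\ge1$, bound the number of indices retained, and put $J=6I/\delta$.

Each bracket lies between $2(t-s)_+$ and $2(t-s)_++t_i$. Also $2\sum_i\beta_i=\beta$, and the omitted indices contribute at most $4\mu/(\delta r)$ to this sum. Since $(t-s)_+\le|t|+r$, it follows that

$$|\bar g(t)-g(t)|=\tilde O(\mu)(1+|t|/r).$$

For a hidden hinge, both functions vanish when $t\le r/2$.

Let $\bar F$ be obtained from $F+\theta\rho$ by replacing each $g$ with $\bar g$, and adding a constant on each tree edge so that the sum of its terms at $y_a=0$ is unchanged. At a pruned $y$, only visible terms contribute to $\bar F-F-\theta\rho$. By (2.6) this difference is $\tilde O(\mu)\rho(y)$ in magnitude. For $P$ large, therefore,

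$$F(y)+\tfrac12\theta\rho(y)\le\bar F(y)\le F(y)+\tfrac32\theta\rho(y)\qquad\text{for pruned }y.\tag{2.7}$$

Pruning does not increase $\bar F$. By (2.7), dividing $\mu$ by $4$ does not increase $\bar F$ at a pruned point.

Define the *tolerance* of a term at $t$ by

$$\lambda(t)=0\ \ \text{(linear)},\qquad \lambda(t)=\sqrt{\beta\mu}\ \ \text{(quadratic)},\qquad \lambda(t)=3\mu/\zeta\ \ \text{(hinge)},$$

where $\zeta=|t-s|+t_0$. It is nondecreasing in $\mu$ and in $\beta$. Put

$$\Delta(t,t^*)=\Big[\frac{\lambda(t)|t^*-t|}{12\delta}-\frac{\mu}{\delta^2}\Big(1+\frac{|t^*-t|}{r}\Big)\Big]_+ .$$

We claim that every $\varphi\in\partial\bar g(t)$ satisfies

$$\bar g(t^*)\ge\bar g(t)+\varphi\,(t^*-t)+\Delta(t,t^*).\tag{2.8}$$

For a quadratic this holds because $\Delta\le\beta(t^*-t)^2/4$. For a linear term, and for a hinge with $\zeta>r/4$, we have $\Delta=0$.

Consider a hinge with $\zeta\le r/4$. At least $1/(2\delta)$ retained indices have $t_i\in(\zeta,2\zeta]$. Each gives a breakpoint strictly on each side of $t$, within distance $3\zeta$, where the slope jumps by at least $\mu/(2\zeta)$. So $\bar g(t^*)$ exceeds its linearization by at least $\mu(|t^*-t|-3\zeta)_+/(4\delta\zeta)$. This proves (2.8).

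**Local models.** We next approximate $\bar g(t+\tau)-\bar g(t)$ by a function $\hat g(\tau)$ that is linear near $\tau=0$. A linear term is its own model.

For a hinge, suppose that a breakpoint $s\pm t_i$ lies within $\delta\zeta/8$ of $t$. Then $\zeta\le2t_i+\delta\zeta/8$, so $t_i\ge\zeta/3$. The neighboring breakpoints are at least $\delta t_i$ away from it. Hence there is only one such breakpoint, and its jump $\beta_i$ is at most $\lambda(t)$. Delete the corresponding hinge from $\bar g$, and let $\hat g(\tau)$ be the increment of what remains. Each subgradient of $\hat g$ at $\tau$ is then within $\lambda(t)$ of a subgradient of $\bar g$ at $t+\tau$. The reciprocal distances from $t$ to the remaining breakpoints sum to at most $16I/(\delta\zeta)\le J\lambda(t)/\mu$.

For a quadratic, put

$$\hat g(\tau)=\beta t\tau+\sum_{i\ge0}2^i\lambda\,\big(|\tau|-2^i\sqrt{\mu/\beta}\big)_+ ,$$

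keeping only the $O(\Lambda)$ summands that matter in a prescribed moderate range of $\tau$. The reciprocal thresholds sum to at most $4\lambda/\mu$. In that range, a subgradient has the form $\beta(t+\tau)+\xi$, with $\xi\tau\ge-\lambda|\tau|$ and $|\xi|\le\beta|\tau|$.

Now let $\omega\ge3$ and $t^+=t+\tau$. Write $t+\omega\tau-t^*=(\omega-1)\tau+(t^+-t^*)$. Convexity and (2.8) give, for $\varphi\in\partial\bar g(t^+)$,

$$\varphi\,(t+\omega\tau-t^*)\ge\omega\bar g(t^+)-(\omega-1)\bar g(t)-\bar g(t^*)+\Delta(t^+,t^*).\tag{2.9}$$

For a hinge, replacing $\varphi$ by a subgradient of the model changes the left side by at most $\lambda(t)(\omega|\tau|+|t^*-t|)$.

For a quadratic, (2.9) is an equality if $\Delta$ is replaced by $\frac\beta2[(\omega-1)\tau^2+(t^+-t^*)^2]$. The error $\xi$ lowers the left side by at most $\omega\lambda|\tau|+\beta\tau^2+\beta(t^+-t^*)^2/4$. After $\omega\lambda|\tau|$ is set aside, at least $\beta(t^+-t^*)^2/4\ge\Delta$ remains. We summarize:

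**Lemma 2** At any moderate $t$, each term has a model $\hat g(\tau)$ equal to a linear function plus $\tilde O(1)$ hinges $\beta'(\pm\tau-s')_+$, with $s'>0$ and $\sum1/s'\le J\lambda(t)/\mu$. For $\tau$ in a prescribed moderate range,

$$\bar g(t+\tau)-\bar g(t)\le\hat g(\tau)+\lambda(t)|\tau| .$$

In that range, (2.9) holds for every $\varphi\in\partial\hat g(\tau)$ once $\lambda(t)(\omega|\tau|+|t^*-t|)$ is added to its left side.

## 3. The Multilevel Algorithm

Each step starts from a pruned $y$ and obtains a displacement $d$ by solving another tree problem, which we now construct.

If $L$ has arcs, take $L'$ and $\omega$ from Lemma 1 and put $D=S-S'$. In this case the step also uses two vectors $p,q$, stored at the ends of the arcs of $L$. If $L$ has no arcs, put $L'=0$, $D=0$ and $\omega=3$.

Form a graph on the nodes of $W=W(y)$. It has an edge of capacity $\lambda_e(y_e)+\mu/R$ for each visible term $e$, and an edge of capacity $\mu\gamma_a$ for each edge $a$ of $W$. Apply (F3) to obtain a tree $T_0$ with capacities $\chi_a$.

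Let $T'$ consist of $T_0$ and the edges of $T$ outside $W$, with the same root as $T$. On the latter edges put $\chi_a=\mu\gamma_a$. Paths in $T'$ have at most $h'=\tilde O(1)$ edges. Define

$$\gamma'_a=J\chi_a/\mu,\qquad \Psi(d)=\sum_{a\in T'}\chi_a|d_a|=\frac\mu J\|d\|_{T'} .$$

A vector on $T'$ is regarded as a vector on $T$ by restricting its node values. By the triangle inequality,

$$\sum_{e\in\mathcal V(y)}\lambda_e(y_e)|d_e|+\mu\|d\|_T\le\Psi(d).\tag{3.1}$$

Take the models of the visible terms at $y$. Add their linear parts to the linear function

$$d\mapsto\langle\,\omega U(y-p)+S'y+D(2p-q),\ d\,\rangle ,$$

and write the sum as $\sum_af_ad_a$. The coefficients $f_a$ are subtree sums, and they vanish outside $T_0$.

Call an edge *heavy* if $|f_a|>3\chi_a$. Some or all heavy edges will be *kept*. Define the friction terms

$$\psi_a(t)=\tfrac12\sigma't^2+2\chi_a|t|+\begin{cases}f_at&\text{if }a\text{ is kept},\\ |f_a||t|&\text{otherwise}.\end{cases}$$

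Here $\sigma'\le\min_a\chi_a\gamma'_a$ is small, with moderate reciprocal. The *subproblem* is

$$0\in\partial F'(d)+\omega S'd,\tag{3.2}$$

$$F'(d)=\sum_{e\in\mathcal V(y)}(\text{hinges of }\hat g_e)(d_e)+\sum_{e\notin\mathcal V(y)}\bar g_e(y_e+d_e)+\frac{\omega^2}2\|d\|_U^2+\sum_{a\in T'}\psi_a(d_a).$$

Every $d$ with $F'(d)\le F'(0)$, including the solution of (3.2), satisfies $\frac12\sigma'\sum d_a^2\le\sum|f_ad_a|$. This gives a moderate bound on $d$, which fixes the range needed in Lemma 2.

We verify that (3.2) is a tree problem on $T'$, with Laplacian $\omega L'$. The required convexity follows from $U'\preceq\omega U$. The listed terms are the quadratics of $\frac{\omega^2}2\|d\|_U^2$ and the linear terms of the kept edges. The edge terms are the rest of the $\psi_a$ and the smoothed edge terms outside $W$. The hinges among the latter still come in mirror pairs, since $y_a=0$ there. There are two kinds of hidden terms.

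- The hinges of the models get their thresholds as reaches. Their paths lie in $T_0$.
- An unexposed hidden term $e$ yields at most $2I$ hinges in $d_e$, with thresholds at least $r_e-r_e/2-r_e/4$. These get the reach $r_e/4$.

An edge outside $W$ lies on the new path of a term exactly when it lies on the old one. So (2.5) holds for it, because $J\ge8I$.

Now let $a'\in T_0$. A visible term that crosses the cut of $a'$ contributes at most $J\lambda_e/\mu$ to (2.5). If the new path of an unexposed term contains $a'$, then its old path contains an edge $a$ of $W$ that crosses this cut. All terms associated with one such $a$ contribute at most $8I\gamma_a$. The total is at most $J\chi_{a'}/\mu=\gamma'_{a'}$, as required.

The same argument implements the queries. For each $a'\in T_0$, store the crossing model hinges sorted by reach, and the crossing edges of $W$ sorted by weight. Each item is stored $\tilde O(1)$ times. To answer $\mathrm{List}(a',r)$, scan the first list up to reach $r$. Then call the old $\mathrm{List}(a,4r)$ for those crossing edges with $4r\gamma_a\ge1$; the others would return nothing. Discard duplicates, exposed terms and terms whose new paths miss $a'$, and smooth the rest. This costs $\tilde O(1+\gamma'_{a'}r)$. Queries about edges outside $W$ are passed to the old problem, and the answers are smoothed. Thus the subproblem is never written out in full.

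Two further properties will be needed. First, $\psi_a(t)\ge f_at+2\chi_a|t|$. Hence Lemma 2 and (3.1) give

$$\bar F(y+d)\le\bar F(y)-\Psi(d)\qquad\text{whenever }F'(d)\le F'(0).\tag{3.3}$$

Second, let $d^*$ solve (3.2), and let $\nu$ be the number of arcs of $L$. By (2.5), at most $\|d^*\|_{T'}$ hidden terms of the subproblem have $|d^*_e|$ at least as large as their reach. Consider a kept edge $a$ that lies neither on the path of such a term nor on the path of an arc of $L$ or $L'$. In the coordinate $d_a$, (3.2) reads $0\in\partial\psi_a(d^*_a)$. This gives $\sigma'|d_a^*|>\chi_a$, and so $\gamma'_a|d_a^*|\ge1$. Therefore

$$\text{number of kept edges}\le2h'(\nu+\|d^*\|_{T'}).\tag{3.4}$$

**Lemma 3** The subproblem (3.2) is a tree problem with at most $\nu/k$ arcs. It has one listed term for each arc of $L$ and one for each kept edge. It can be set up in $\tilde O(\rho(y)+k)$ operations, and it satisfies (3.3) and (3.4).

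We use two procedures. Both run through $O(\Lambda)$ stages, starting from a large moderate $\mu$ and dividing $\mu$ by $4$ after each stage.

The first procedure treats problems without arcs. It may stop early at a point of prescribed norm. Its answer is labelled either *long* or *accurate*.

**Descent Algorithm** (no arcs, size $\ell$)

<u>Step 0</u>: If $\ell<1/100$, delete the hidden terms and minimize the remaining function over vectors supported on $W(0)$. Use the ellipsoid method to obtain a $y$ of accurate value that is no worse than $0$, and go to Exit. Otherwise put $y=0$.

<u>Stage $\mu$</u>: Replace $y$ by $0$ if this lowers $\bar F$. Then repeat the following.

1. Form (3.2). Keep all heavy edges, or any $\lceil2h'(50\ell/k+2)\rceil$ of them if there are more.
2. Apply the Descent Algorithm to (3.2) with size $\ell/k$, obtaining $d$.
3. Replace $y$ by the pruned $y+d$. If $\|y\|_T>50\ell$, go to Exit.

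The stage ends after $C\Lambda$ consecutive accurate answers, where $C$ is a large constant.

<u>Exit</u>: If $\|y\|_T>50\ell$, return $50\ell\,y/\|y\|_T$ as long. Otherwise return, as accurate, whichever of $y$ and $0$ has the smaller value of $F$.

The second procedure treats any tree problem.

**Multilevel Algorithm**

<u>Step 0</u>: Let $\ell$ be one plus the number of listed terms and arcs. If there are no arcs, run the Descent Algorithm with sizes $\ell,2\ell,4\ell,\dots$, and return its first accurate answer. Otherwise compute $L'$ and $\omega$, and put $\eta=1/(4\omega)$ and $y=p=q=0$.

<u>Stage $\mu$</u>: Repeat the following $8\omega$ times.

1. Replace $(p,q)$ by $(1-\eta)(p,q)+\eta(y,y)$.
2. Form (3.2), keeping all heavy edges. Solve it accurately by the Multilevel Algorithm, obtaining $d$.
3. Replace $(p,q)$ by $(y+\omega d,\ p)$, and then $y$ by the pruned $y+d$.

<u>Exit</u>: Return $y$.

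## 4. Convergence Analysis

Fix a pruned, moderate comparison vector $z$, and put $H=\omega U$. The Lyapunov function is built from

$$E(y)=\bar F(y)-F(z)+\langle Sz,y\rangle,\qquad \Gamma(y)=\frac1{12\delta}\sum_{e\in\mathcal V(y)}\lambda_e(y_e)|z_e-y_e|,$$

$$V(p,q)=\tfrac12\|p-z\|_H^2-\langle D(p-q),p-z\rangle+\tfrac14\|p-q\|_H^2 .$$

By (2.4), $V$ is a nonnegative quadratic form in $(p-z,\,p-q)$, and hence is convex.

Consider a step from moderate $y,p,q$ in which all heavy edges are kept. Let $d^*$ solve (3.2), and put $v=y+\omega d^*$. By (2.2), the vector $z-y$ has an extension $\tilde z$ to $T'$ with

$$\Psi(\tilde z)\le\kappa\big(12\delta\,\Gamma(y)+2\mu\|z-y\|_T\big).\tag{4.1}$$

Thus $\tilde z$ has a moderate bound that does not involve $\sigma'$. We take $\sigma'$ so small that $\sigma'\sum_a\tilde z_a^2\le\mu$.

Choose subgradients that realize (3.2), and take the inner product of (3.2) with $\omega d^*-\tilde z$. On the old nodes this vector equals $v-z$. The result is zero, and we bound its three parts from below.

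*Friction.* The subgradient of $\psi_a$ has the form $f_a+\xi_a+\sigma'd_a^*$. Since every heavy edge is kept, $\xi_ad^*_a\ge2\chi_a|d^*_a|$ and $|\xi_a|\le8\chi_a$. We return the $f_a$ to the terms from which they came. What remains contributes at least

$$2\omega\Psi(d^*)-8\Psi(\tilde z)-\mu .$$

*Convex terms.* Apply Lemma 2 to the visible terms and (2.9) to the others, with $t=y_e$, $\tau=d^*_e$ and $t^*=z_e$. By (3.1), these terms contribute at least

$$\omega\bar F(y+d^*)-(\omega-1)\bar F(y)-\bar F(z)+\sum_e\Delta_e(y_e+d_e^*,z_e)-\omega\Psi(d^*)-\Psi(\tilde z).$$

*Linear operator.* The remaining force is

$$H(v-p)+S'v+D(2p-q)=Sv+H(v-p)-D(v-p)+D(p-q).$$

We have $\langle Sv,v-z\rangle=\langle Sz,v\rangle$ and

$$2\langle H(v-p),v-z\rangle=\|v-z\|_H^2-\|p-z\|_H^2+\|v-p\|_H^2 .$$

Also, by (2.4),

$$\langle D(p-q),v-z\rangle\ge\langle D(p-q),p-z\rangle-\tfrac14\|p-q\|_H^2-\tfrac14\|v-p\|_H^2 .$$

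So this force contributes at least $\langle Sz,v\rangle+V(v,p)-V(p,q)$.

Add the three bounds. Use $v=\omega(y+d^*)-(\omega-1)y$, then (2.7) at $z$, and then (4.1) with $108\kappa\delta=\frac12$. We obtain

$$\begin{aligned}&\omega E(y+d^*)+\sum_e\Delta_e+V(v,p)+\omega\Psi(d^*)\\&\qquad\le(\omega-1)E(y)+\tfrac12\Gamma(y)+V(p,q)+\tfrac32\theta\rho(z)+\tilde O(\mu)(\rho(y)+\rho(z)).\end{aligned}$$

The first three summands on the left are Lipschitz functions of $d^*$, with moderate constants in the relevant range. Replacing $d^*$ in them by a sufficiently accurate $d$ therefore costs at most $\mu$.

Let $y^+$ be the pruned $y+d$. Pruning does not increase $E$ and does not change the arguments of the visible terms. Keep only the nonnegative summands $\Delta_e$ with $e\in\mathcal V(y^+)$. By (2.6), they add up to at least $\Gamma(y^+)-\tilde O(\mu)(\rho(y^+)+\rho(z))$. Taking $P$ large enough, we arrive at the central inequality.

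**Lemma 4** Suppose that $y,p,q,z$ are moderate, $y$ and $z$ are pruned, all heavy edges are kept, and $d$ is accurate. Then

$$\begin{aligned}&\omega E(y^+)+\Gamma(y^+)+V(y+\omega d,p)+\omega\Psi(d^*)\\&\qquad\le(\omega-1)E(y)+\tfrac12\Gamma(y)+V(p,q)+\tfrac32\theta\rho(z)+\tfrac{\theta}{300}\big(\rho(y)+\rho(y^+)+\rho(z)\big).\end{aligned}\tag{4.2}$$

[The friction costs $\frac12\Gamma(y)$, while the step earns $\Gamma(y^+)$. For this reason the iterates need not stay near a central path.]

**The Descent Algorithm.** We show by induction on the recursion that an answer $y$ has $F(y)\le F(0)$ and $\|y\|_T\le50\ell$, and that it is close to $y^*$ if it is labelled accurate. All tolerances are taken below $1/2$ in the tree norm.

Suppose that $\ell<1/100$. The reduced problem has $\tilde O(1)$ variables and terms, so it is solved in $\tilde O(1)$ operations. The hidden terms are nonnegative, and by (2.5) they vanish when $\|y\|_T<1$. If the computed point has norm at most $50\ell<1/2$, then the exact reduced minimizer has norm less than $1$, and so it equals $y^*$. Otherwise the scaled point has $F(y)\le F(0)$ by convexity.

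Now let $\ell\ge1/100$. By the induction hypothesis and (3.3), no step increases $\bar F$, and a long answer lowers it by at least $50\ell\mu/(kJ)$. Each stage starts with $\bar F(y)\le\bar F(0)$. So by (2.7),

$$F(y)+\tfrac12\theta\rho(y)\le F(0)+\tfrac32\theta\ell .$$

At an early exit $\rho(y)>51\ell$, and hence $F(y)\le F(0)$. Scaling toward $0$ preserves this inequality.

We claim that, at the start of each stage,

$$\bar F(y)\le F(z)+12\theta\rho(z)\quad\text{for all pruned }z\text{ with }\|z\|_T\le\max\{50\ell,\|y^*\|_T\}.\tag{4.3}$$

This is true in the first stage if $\mu$ is large enough, because $F(0)-F(y^*)$ is moderate.

If some heavy edge is not kept, (3.4) gives $\|d^*\|_{T'}\ge50\ell/k+2$, so the answer cannot be accurate. Hence Lemma 4 applies to every accurate step, with $V=0$ and $\omega=3$. As long as there is no early exit, $\rho(y)$ and $\rho(y^+)$ are at most $51\ell\le51\rho(z)$. So $Z=3E+\Gamma$ satisfies

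$$Z^+\le\tfrac23Z+2\theta\rho(z).$$

Since $Z$ is moderate, $C\Lambda$ consecutive accurate steps give $Z\le9\theta\rho(z)$. Thus the stage ends with

$$\bar F(y)\le F(z)+3\theta\rho(z).$$

This implies (4.3) for the next stage. In the last stage, taking $z=y^*$ and using strong convexity shows that the answer is accurate.

We use (4.3) twice more. First, take for $z$ any iterate of the current stage with norm at most $50\ell$. Then $\bar F$ has fallen by at most $612\theta\ell$ up to that iterate. So a stage has $O(PJk)$ long steps, and $\tilde O(k)$ steps in all.

Second, suppose that $\|y^*\|_T\le\ell$, and take $z=y^*$. By (2.7), every iterate satisfies $\frac12\theta\rho(y)\le24\theta\ell$. So there is no early exit.

The cost therefore satisfies $\mathrm{cost}(\ell)\le\tilde O(k)\,[\,\ell+k+\mathrm{cost}(\ell/k)\,]$. The recursion has bounded depth when $\ell\le k^{O(1)}$. We conclude:

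**Lemma 5** Let a tree problem without arcs have size $\ell$, where $1/100\le\ell\le k^{O(1)}$. The Descent Algorithm takes $\tilde O(k^2\ell)$ operations. An answer labelled accurate is an accurate approximation of $y^*$, and the answer has this label whenever $\|y^*\|_T\le\ell$.

**The Multilevel Algorithm.** Suppose that there are $\nu\ge1$ arcs. Take $z=y^*$ and write $\rho^*=\rho(y^*)$. We have $-Sy^*\in\partial F(y^*)$, and $F-\frac12\|\cdot\|_U^2$ is convex. Together with (2.7), this gives

$$E(y)\ge\tfrac12\|y-y^*\|_U^2+\tfrac12\theta\rho(y).\tag{4.4}$$

Hence $\theta\rho(y)/300\le E(y)/4$ and $V(y,y)\le\omega E(y)$. Since $V$ is convex, the first operation of a step changes $V$ to at most $(1-\eta)V+E(y)/4$.

Define the Lyapunov function

$$Z=(\omega-\tfrac14)E(y)+\Gamma(y)+V(p,q)\ \ge0 .$$

Since $\omega-\frac12\le(1-\eta)(\omega-\frac14)$, Lemma 4 shows that a complete step satisfies

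$$Z^++\omega\Psi(d^*)\le(1-\eta)Z+2\theta\rho^*.\tag{4.5}$$

We claim that $Z\le64\omega\theta\rho^*$ at the start of every stage.

At $y=p=q=0$ we have $E(0)\le F(0)-F(y^*)+\frac32\theta\ell$, and $V$ does not depend on $\mu$. A hinge has $\lambda\le\frac32\beta\delta$. So the added pairs $\theta\gamma_a|y_a|$ contribute at most $\frac14\theta\|y^*\|_T$ to $\Gamma(0)$. The other terms contribute at most a moderate multiple of $1+\sqrt\mu$, with a factor independent of $\mu$. Thus the claim holds in the first stage if $\mu$ is large enough.

By (4.5), the bound persists during a stage. After $8\omega$ steps,

$$Z\le(8+56e^{-2})\,\omega\theta\rho^*\le16\omega\theta\rho^* .$$

Dividing $\mu$ by $4$ increases neither $E$ nor $\Gamma$. The claim follows for the next stage.

Consequently $E(y)\le70\theta\rho^*$ at all times, and $\rho(y)\le140\rho^*$ by (4.4). Summing (4.5) over one stage gives

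$$\sum\|d^*\|_{T'}=\frac J\mu\sum\Psi(d^*)\le80PJ\rho^* .\tag{4.6}$$

[These bounds and (3.1) keep $y,p,q$ moderate from one step to the next, independently of $\sigma'$. This justifies the use of Lemma 4 by induction on the steps.] Also $E(y)\ge\frac\sigma2\sum_a(y_a-y_a^*)^2$. So $y$ is accurate after $O(\Lambda)$ stages.

It remains to count operations. There are $\tilde O(k)$ steps. By Lemma 3 and (3.4), a subproblem has $\tilde O(\nu+\|d^*\|_{T'})$ listed terms and arcs. By (4.6), the values of $\rho^*$ for all the subproblems therefore add up to $\tilde O(\rho^*+k\nu)$. Each subproblem has at most $\nu/k$ arcs. Apart from the recursive calls, the work is $\tilde O(k\rho^*+k^2)$.

We prove by induction that the total work is $\tilde O(k^2(\rho^*+k\nu))$. For $\nu=0$ this follows from Lemma 5, since the doubling stops by size $2\rho^*$. For $\nu\ge1$, the recursive calls cost

$$\tilde O(k^2)\Big[\tilde O(\rho^*+k\nu)+\tilde O(k)\cdot k\cdot\frac\nu k\Big],$$

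which is of the stated order. The arcs disappear after at most $1+\log_k\nu$ levels. If initially $\rho^*\le k^{O(1)}$, then all sizes remain $k^{O(1)}$, and the whole recursion has bounded depth. Since $\nu\le\rho^*$, we have shown:

**Lemma 6** If $\rho(y^*)\le k^{O(1)}$, the Multilevel Algorithm solves (P) accurately in $\tilde O(k^3\rho(y^*))$ operations.

## 5. Algorithm Initialization

We now convert (1.1) into a tree problem with $\rho(y^*)=O(N)$. No interior starting point is required.

**Regularization.** Put $\sigma=\varepsilon^2/(2K^3)$, and replace $Q$ and $M$ by $Q+\sigma I$ and $M+\sigma I$. By Assumption A (a) and (c), the map

$$(x,u)\mapsto(Qx+c-A^Tu,\ Ax+Mu-b)$$

is monotone. So the regularized problem has a unique solution $z^\sigma=(x^\sigma,u^\sigma)$. Let $z^*=(x^*,u^*)$ be a solution of (1.1) with norm at most $K$. Adding the two variational inequalities gives

$$0\le\langle u^\sigma-u^*,M(u^\sigma-u^*)\rangle\le\sigma\langle z^\sigma,z^*-z^\sigma\rangle\le\sigma K^2/4.\tag{5.1}$$

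In particular $\|z^\sigma\|\le K$. The residuals of $z^\sigma$ in (1.1) are therefore at most $\sigma K\le\varepsilon/4$. These residuals are Lipschitz with constant $O(NK)$, so it suffices to compute $z^\sigma$ accurately.

**Removing signs.** We may assume that $M$ has nonpositive off-diagonal entries, and that each column of $A$ has at most one $+1$ and at most one $-1$. This is achieved by the usual doubling. Let $M^+$ hold the positive off-diagonal entries of $M$, and replace $M$ and $b$ by

$$\begin{bmatrix}M-M^+&-M^+\\-M^+&M-M^+\end{bmatrix},\qquad\begin{bmatrix}b\\-b\end{bmatrix}.$$

Let $e(1,i)$ and $e(-1,i)$ be the $i$-th and $(n+i)$-th unit vectors. Replace a column of $A$ that has entries $s,s'$ in rows $i,i'$ by the two columns

$$e(s,i)-e(-s',i'),\qquad e(s',i')-e(-s,i).$$

Omit the summands that belong to absent entries, and give both columns the costs of the original one. Assumption A (c) is preserved. Substitution shows that $((x^\sigma,x^\sigma),(u^\sigma,-u^\sigma))$ solves the doubled regularized problem, whose solution is unique. Its components are bounded by $K$, which is the only bound used below.

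**The tree problem.** Add a root $0$. Put $w_{ij}=-M_{ij}$ for $i\ne j$. Let $w_{i0}$ be the $i$-th row sum of $M$, and $w_{0j}$ its $j$-th column sum. These weights are nonnegative and form a circulation. Its Laplacian $U+S$ acts as $M$ on the non-root coordinates of vectors with $y_0=0$.

Attach each node $i=1,\dots,n$ to the root by an edge with the term $\sigma y_a^2/2$. List the terms of $\frac12\|y\|_U^2-\sum_ib_iy_i$.

Suppose that column $j$ of $A$ has its $+1$ in row $i$ and its $-1$ in row $i'$, where an absent entry corresponds to the root. Put $q_j=Q_{jj}+\sigma$. Attach a new node $\hat\jmath$ to $i$ by an edge with the term $y_a^2/(2q_j)$, and list the hinge

$$K\,(y_{\hat\jmath}-y_{i'}-c_j)_+ .$$

There are no hidden terms. [To make the reciprocal arc weights moderate, add a small constant multiple of $\sigma/N$ in both directions of each arc, leaving $F$ as it is. This does not change $S$, and the terms $\sigma y_a^2/2$ absorb the increase in $U$.]

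Put $y_i=u_i^\sigma$ and $y_{\hat\jmath}=u_i^\sigma-q_jx_j^\sigma$. By (1.1a) for the regularized problem, the argument of the $j$-th hinge is nonpositive, and it is zero if $x_j^\sigma>0$. Hence $x_j^\sigma\in[0,K]$ is a subgradient of that hinge. With these subgradients, (P) holds at each new node. At the nodes $1,\dots,n$ it reads $Ax^\sigma+(M+\sigma I)u^\sigma=b$. So this $y$ is $y^*$.

From an accurate $y$ we recover $u_i=y_i$ and $x_j=(y_i-y_{\hat\jmath})_+/q_j$. With all tree weights equal to $1/K^2$, we have $\rho(y^*)=O(N)$. Lemma 6 now gives a total of $\tilde O(k^3N)$ operations.

The number of randomized calls is $k^{O(1)}$, so a union bound controls the probability of failure. Finally, if $M+M^T\succeq I/K$, where $I$ is the identity matrix, then $u^*$ is unique and (5.1) gives $\|u^\sigma-u^*\|\le\varepsilon/2$. This completes the proof of our main result.

**Theorem** For every $\alpha>0$ there are a constant $C_\alpha$ and a randomized algorithm with the following property. Given a problem (1.1) satisfying Assumption A, and $\varepsilon\in(0,1)$, the algorithm finds an $\varepsilon$-solution, with probability at least $1-1/N$, in

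$$O\big(N^{1+\alpha}\log^{C_\alpha}(NK/\varepsilon)\big)$$

operations. If in addition $M+M^T\succeq I/K$, the computed $u$ is within $\varepsilon$ of the unique equilibrium price vector.

## 6. Conclusion and Extensions

Tseng [21] found that asymmetric free variables add nothing to the iteration count of path following. For network constraints and diagonally dominant coupling, the theorem gives the corresponding statement for the total work: it remains almost linear in the size of the data, however large the skew part is relative to the symmetric part.

Assumption A allows zero rows and columns in $M$. So transshipment nodes are covered, and so are arc capacities, by the standard splitting of an arc at a new node. Convex piecewise linear arc costs are obtained from parallel arcs, and price floors and ceilings from columns with a single nonzero. Several commodities, each with its own network, may interact through their prices, provided that the joint matrix $M$ satisfies Assumption A (c).

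The result has limits. It counts arithmetic operations and does not bound bit complexity. It produces an $\varepsilon$-solution under the solvability hypothesis A (d), and does not detect infeasibility. The exponent $C_\alpha$ grows as $\alpha$ decreases, so we do not improve on the nearly linear bounds for minimum cost flow [14] or for $A=0$ [7]. We leave open whether such a bound holds for (1.1) itself, and whether dominance by columns alone is sufficient.
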